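\documentclass{article}

\usepackage{amsthm,amsmath}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\wht}{\widehat}
\newcommand{\wtd}{\widetilde}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large \bf A SHORT PROOF OF UCB OPTIMALITY \\ FOR LARGE ARM SIZES}

\bigskip
{\bf Abstract}
\end{center}

\smallskip
Chan and Hu (2019) showed that for $N$ normal rewards drawn from $N^{\zeta+o(1)}$ arms,
the Lai--Robbins regret bound shrinks by the factor $1-\zeta$,
and that their UCB-Large algorithm makes this factor sharp.
We give a short proof of both statements, with all their uniformity,
that treats known and unknown variances together.
The lower bound is one application of Jensen's inequality.
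The upper bound rests on the observation that raising a sample mean to its confidence bound, with coefficient $b$,
multiplies its lower tail by at most $e^{-b}$, whether or not the variance is estimated.
No maximal inequalities, data-processing inequalities or $t$-distributions are needed.

\section{Introduction}

Suppose that $N$ rewards are drawn, one at a time, from $K \geq 2$ independent arms.
The rewards $X_{k1}, X_{k2}, \ldots$ of arm $k$ are i.i.d.\ with normal density $f_{\theta_k}$,
where $\theta_k=(\mu_k,\sigma_k^2)$ gives the mean and variance.
A bandit algorithm selects each arm on the basis of earlier selections and rewards.
It may randomize, and it may depend on $N$ and $K$.

Write $\btheta=(\theta_1,\ldots,\theta_K)$, $\mu_*=\max_k \mu_k$ and $g_k=\mu_*-\mu_k$,
and call arm $k$ inferior if $g_k>0$.
If $N_k$ counts the draws from arm $k$, then the regret is
$$R_N(\btheta) = \sum_{k=1}^K g_k E_{\btheta} N_k.
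$$
We study two models, labeled by the number $\nu$ of unknown variances per arm.
For $\nu=0$ every $\sigma_k$ is known to be 1.
For $\nu=1$ the $\sigma_k>0$ are unknown and may differ.
Put
\begin{equation} \label{I}
I(z) = \left\{ \begin{array}{ll} \tfrac{1}{2} z^2 & \mbox{if } \nu=0, \\[2pt]
\tfrac{1}{2} \log(1+z^2) & \mbox{if } \nu=1, \end{array} \right.
\quad I_k = I(\tfrac{g_k}{\sigma_k}), \quad r(\btheta) = \sum_{k: g_k>0} \tfrac{g_k}{I_k}.
\end{equation}

For $K$ fixed, an algorithm whose regret is sub-polynomial at every $\btheta$ has $R_N(\btheta) \geq [1+o(1)] r(\btheta) \log N$.
This is due to Lai and Robbins (1985) for $\nu=0$, and to Burnetas and Katehakis (1996) for $\nu=1$.
Upper confidence bound (UCB) algorithms with matching regret were given by
Lai (1987), Agrawal (1995) and Katehakis and Robbins (1995) for $\nu=0$,
and by Cowan, Honda and Katehakis (2018) for $\nu=1$.
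Chan and Hu (2019) found that when $K=N^{\zeta+o(1)}$ with $0 \leq \zeta<1$, the bound becomes
\begin{equation} \label{main}
R_N(\btheta) \geq [1-\zeta+o(1)] r(\btheta) \log N,
\end{equation}
and that their UCB-Large algorithm comes arbitrarily close to it.
We give here a simpler proof of these results, which are their Theorems 1--4.
Their separate results on polynomially small gaps are not considered.

Chan and Hu obtain (\ref{main}) by truncating a likelihood ratio and bounding its fluctuations, once for each model.
The shortest arguments we know for $K$ fixed use an information inequality instead.
Garivier, M\'{e}nard and Stoltz (2019), followed recently by Ramdas (2026),
combine data processing with an estimate of the Bernoulli divergence,
and Lattimore and Szepesv\'{a}ri (2020, Chapter 16) apply the Bretagnolle--Huber inequality.
We keep the idea of Garivier et al.\ of working with $N_k/N$ rather than with an event.
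We place this ratio in an exponent, and Jensen's inequality then suffices.
Applying Jensen's inequality to a likelihood ratio goes back to Wald (1945).
It is the easy half of the Donsker--Varadhan formula,
see Degenne and Serr\'{e} (2026) for a recent use in bandits.

The hard part of the upper bound is to show that the confidence bound $U(b)$ of an optimal arm is rarely too low.
For $\nu=1$, Chan and Hu split according to the size of the sample variance,
pass to the $t$-distribution,
and sum its tails over three ranges of sample sizes (their Lemma 4 and Appendix A).
We replace all of this by the comparison with the sample mean
\begin{equation} \label{key}
P(U(b) \leq \mu-x) \leq e^{-b} P(\bar X \leq \mu-x), \quad x>0.
\end{equation}
For $\nu=0$ this is a familiar property of normal tails.
For $\nu=1$ it holds because the moment generating function of the sample variance, at the relevant point, equals $e^{-b}$ exactly.
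Averaging a normal tail in this way is a standard device for fading channels, see Simon and Alouini (2005).
The closest bandit estimate we know is that of Cowan et al.\ (2018),
which loses one degree of freedom and so calls for a wider confidence bound than that of UCB-Large.

The remaining ingredients are not new.
The decomposition (\ref{split}) of the draws is classical, see Katehakis and Robbins (1995).
The three alternatives in the proof of Lemma \ref{over} are those of Cowan et al., and Chan and Hu argue similarly.
The summation (\ref{count}) of normal tails by a second moment is taken from Ren and Zhang (2024),
who treat known variance bounds and a known horizon.

Section 2 describes UCB-Large in a notation common to the two models.
Section 3 states the two theorems, and Section 4 proves them.

\section{UCB-Large for normal rewards}

Let $\bar X_{ks}$ be the average of $X_{k1}, \ldots, X_{ks}$.
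Set $\wht \sigma_{ks}=1$ if $\nu=0$,
and $\wht \sigma_{ks}^2 = s^{-1} \sum_{t=1}^s (X_{kt}-\bar X_{ks})^2$ if $\nu=1$.
For $s>\nu$ and $b \geq 0$, define
\begin{equation} \label{U}
U_{ks}(b) = \bar X_{ks} + c_s \wht \sigma_{ks}, \mbox{ where } c_s \geq 0 \mbox{ solves } (s-\nu) I(c_s)=b.
\end{equation}
This bound is non-decreasing in $b$.
The algorithm uses confidence coefficients $b_{nK}$, $n \geq K$, that are non-negative and non-decreasing in $n$.

\smallskip
\underline{UCB-Large}.
Draw $1+\nu$ rewards from every arm.
Thereafter, when $n$ rewards have been drawn and $n_k$ of them are from arm $k$,
draw from an arm maximizing $U_{kn_k}(b_{nK})$.
Ties may be broken in any way.

\smallskip
When $K \rightarrow \infty$, Chan and Hu analyze in both models the coefficients
\begin{equation} \label{bq}
b_{nK} = \log(n/K^{1-q}), \mbox{ with } q>0 \mbox{ fixed.}
\end{equation}
Their coefficients for $K$ fixed depend on the model.

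\smallskip
{\sc Example} 1.
If $\nu=0$, then $U_{ks}(b) = \bar X_{ks}+\sqrt{2b/s}$.
For $K$ fixed they allow any $b_{nK} = \log(n/K)+o(\sqrt{\log n})$.

\smallskip
{\sc Example} 2.
If $\nu=1$, then $U_{ks}(b) = \bar X_{ks}+\wht \sigma_{ks} \sqrt{e^{2b/(s-1)}-1}$.
For $K$ fixed they take $b_{nK} = \log(n/K)+\alpha \log[1+\log(n/K)]$ with $\alpha>1$.

\smallskip
In both examples, as $n \rightarrow \infty$,
\begin{equation} \label{bfixed}
\tfrac{b_{nK}}{\log n} \rightarrow 1, \quad b_{nK}+(1-\nu) x \sqrt{2b_{nK}}-\log n \rightarrow \infty \mbox{ for every } x>0.
\end{equation}
We assume only (\ref{bfixed}) when $K$ is fixed.
This admits every $\alpha>0$ in Example 2.

\section{Regret lower bound and its attainment by UCB-Large}

Limits are taken as $N \rightarrow \infty$, in one of two regimes.
In the first, $K=N^{\zeta+o(1)}$ with $0<\zeta<1$,
and we call $\Delta=\Delta_K>0$ admissible if $\Delta_K \rightarrow 0$ and $K^{\epsilon} \Delta_K \rightarrow \infty$ for every $\epsilon>0$.
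In the second, $K$ is fixed, $\zeta=0$, and the admissible $\Delta$ are the positive constants.
In either regime $\Delta=N^{o(1)}$.

Let $\Theta(\Delta)$ consist of those $\btheta$ in the model that have at least $\Delta K$ inferior arms and satisfy
$$g_k \geq \Delta \mbox{ if } g_k>0, \quad |\mu_k| \leq \Delta^{-1}, \quad \Delta \leq \sigma_k \leq \Delta^{-1}, \quad 1 \leq k \leq K.
$$
This set is empty unless $\Delta<1$, which we assume from now on.
In particular the condition on $\sigma_k$ is no restriction when $\nu=0$.
Following Chan and Hu, call an algorithm uniformly good if
\begin{equation} \label{good}
\sup_{\btheta \in \Theta(\Delta)} R_N(\btheta) = o(KN^{\epsilon}) \mbox{ for every admissible } \Delta \mbox{ and every } \epsilon>0.
\end{equation}

\begin{thm} \label{lower}
In either model, for every uniformly good algorithm and every admissible $\Delta$,
$$\liminf_{N \rightarrow \infty} \Big[ \inf_{\btheta \in \Theta(\Delta)} \tfrac{R_N(\btheta)}{r(\btheta) \log N} \Big] \geq 1-\zeta.
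$$
\end{thm}

The upper bound concerns $\wtd R_N(\btheta) = \sum_k g_k E_{\btheta}(N_k-1)^+$,
in which the first draw from each arm is free.

\begin{thm} \label{upper}
In either model, let UCB-Large use the coefficients {\rm (\ref{bq})} if $K \rightarrow \infty$,
and coefficients satisfying {\rm (\ref{bfixed})} if $K$ is fixed.
Then for every admissible $\Delta$,
$$\limsup_{N \rightarrow \infty} \Big[ \sup_{\btheta \in \Theta(\Delta)} \tfrac{\wtd R_N(\btheta)}{r(\btheta) \log N} \Big] \leq 1-\zeta+\zeta q,
$$
where the right-hand side is read as $1$ if $K$ is fixed.
\end{thm}

Taking $\nu=0$ gives Theorems 1 and 2 of Chan and Hu, and taking $\nu=1$ gives their Theorems 3 and 4.
The next example is not needed for the proofs.
It shows that the range $\alpha>0$ obtained for Example 2 cannot be extended to $\alpha=0$.

\smallskip
{\sc Example} 3.
Let $\nu=1$, $K=2$, $b_{n2}=\log(n/2)$, $\theta_1=(0,1)$ and $\theta_2=(-1,\sigma^2)$ with $\sigma \leq 1$.
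For $n \geq 4$ consider the three independent events
$$\bar X_{12} \leq -3, \qquad \wht \sigma_{12} \leq \tfrac{2}{n}, \qquad \bar X_{2s}>-2 \mbox{ for all } s.
$$
If all three occur then $U_{12}(b_{n2}) \leq -2$, so draws $5,\ldots,n+1$ are all from arm 2.
The variable $\sqrt{2} \, \wht \sigma_{12}$ is the absolute value of a standard normal,
and the third event has probability at least $\frac{1}{2}$ by (\ref{count}) below.
Hence draw $n+1$ is from arm 2 with probability at least $a/n$, for an absolute constant $a>0$,
and $\wtd R_N(\btheta) \geq [a+o(1)] \log N$.
However $r(\btheta) = 2/\log(1+\sigma^{-2})<a$ for $\sigma$ small.

\section{Proofs of Theorems \ref{lower} and \ref{upper}}

Fix $0<\delta \leq \frac{1}{4}$.
Error terms may depend on $\delta$, but are uniform over $\btheta \in \Theta(\Delta)$ and over the arms.
For $z>0$ the function $I(z)$ increases, while $I(z)/z^2$ is non-increasing and at most $\frac{1}{2}$, by concavity of the logarithm.
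Thus
\begin{equation} \label{scale}
\min(1,\kappa^2) I(z) \leq I(\kappa z) \leq \max(1,\kappa^2) I(z), \quad \kappa>0.
\end{equation}
An inferior arm has $\Delta \leq g_k \leq 2 \Delta^{-1}$, and therefore
\begin{equation} \label{range}
\Delta^4 I(1) \leq I_k \leq I(2 \Delta^{-2}), \qquad r(\btheta) \geq \sum_{k: g_k>0} \tfrac{2 \sigma_k^2}{g_k} \geq \Delta^4 K.
\end{equation}

\subsection{Proof of Theorem \ref{lower}}

Take an inferior arm $k$ and put $h=g_k+\delta \Delta$.
Form $\blambda$ from $\btheta$ by changing $\theta_k$ to $\lambda=(\mu_k+h,\sigma_k^2+\nu h^2)$.
By the formula for the Kullback--Leibler divergence of two normal densities, and (\ref{scale}),
$$D := E_{\btheta} \log \tfrac{f_{\theta_k}(X_{k1})}{f_{\lambda}(X_{k1})} = I(\tfrac{h}{\sigma_k}) \leq (1+\delta)^2 I_k.
$$
Under $\blambda$ the other $K-1$ arms have gaps of at least $\delta \Delta$.
Since $|\mu_k+h|$ and $\sigma_k+h$ are at most $4 \Delta^{-1} \leq (\delta \Delta)^{-1}$,
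we have $\blambda \in \Theta(\delta \Delta)$.
Hence by (\ref{good}),
\begin{equation} \label{alt}
1+E_{\blambda}(N-N_k) \leq 1+(\delta \Delta)^{-1} R_N(\blambda) \leq N^{\zeta+o(1)}.
\end{equation}

Let $L=\sum_{t=1}^{N_k} \log [f_{\theta_k}(X_{kt})/f_{\lambda}(X_{kt})]$.
On the record of the $N$ selections and rewards, $dP_{\blambda}/dP_{\btheta}=e^{-L}$,
since the selection probabilities and the densities of the other arms cancel.
Each draw from arm $k$ adds to $L$ a term of conditional mean $D$, so $E_{\btheta} L = D E_{\btheta} N_k$.
By convexity $N^{1-y} \leq (1-y)N+y$ for $0 \leq y \leq 1$.
Taking $y=N_k/N$, changing measure and applying Jensen's inequality,
\begin{align} \label{jensen}
1+E_{\blambda}(N-N_k) \geq E_{\blambda} N^{1-N_k/N}
& = N E_{\btheta} \exp(-L-\tfrac{\log N}{N} N_k) \\ \nonumber
& \geq N \exp[-(D+\tfrac{\log N}{N}) E_{\btheta} N_k].
\end{align}
By (\ref{range}), $\frac{\log N}{N}=o(I_k)$.
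Comparing (\ref{alt}) with (\ref{jensen}) thus gives
$$[(1+\delta)^2+o(1)] I_k E_{\btheta} N_k \geq [1-\zeta+o(1)] \log N.
$$
Multiply by $g_k/I_k$, sum over the inferior arms, and let $N \rightarrow \infty$ and then $\delta \rightarrow 0$. \qed

\subsection{Proof of Theorem \ref{upper}}

Two lemmas are needed.
One limits how often the confidence bound of an inferior arm is too high,
and the other how often that of an optimal arm is too low.

\begin{lem} \label{over}
For an inferior arm $k$ and $b \geq 0$,
$$\sum_{s>\nu} P_{\btheta}(U_{ks}(b) \geq \mu_*-\delta g_k) \leq \tfrac{b}{(1-3 \delta)^2 I_k} + \tfrac{1}{4 \delta^2 I_k} + \tfrac{2 \nu}{\delta^2}.
$$
\end{lem}

\begin{lem} \label{under}
For any arm $k$, $b \geq 0$ and $x>0$,
$$\sum_{s>\nu} P_{\btheta}(U_{ks}(b) \leq \mu_k-x) \leq \tfrac{\sigma_k^2}{2x^2} \exp[-b-(1-\nu) x \sqrt{2b}].
$$
\end{lem}

{\sc Proof of Theorem} \ref{upper}.
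Let $\ell$ be an optimal arm, $v=\mu_*-\delta \Delta$ and $N \geq 2K$.
Suppose that an inferior arm $k$ is selected after the initial draws, when it has $s$ of the $n$ rewards so far.
Then either $U_{\ell n_{\ell}}(b_{nK}) \leq v$, or
$$U_{ks}(b_{NK}) \geq U_{ks}(b_{nK}) > v \geq \mu_*-\delta g_k.
$$
Each pair $(k,s)$ and each $n$ arises at most once, and $g_k \leq 2 \Delta^{-1}$.
Hence
\begin{align} \label{split}
\wtd R_N(\btheta) \leq {} & \sum_{k: g_k>0} g_k \Big[ \nu+\sum_{s>\nu} P_{\btheta}(U_{ks}(b_{NK}) \geq \mu_*-\delta g_k) \Big] \\ \nonumber
& + \tfrac{2}{\Delta} \sum_{n=K}^{N-1} \sum_{s>\nu} P_{\btheta}(U_{\ell s}(b_{nK}) \leq v).
\end{align}
By Lemma \ref{under} the second line is at most $\delta^{-2} \Delta^{-5} B_N$, where
$$B_N = \sum_{n=K}^{N-1} \exp[-b_{nK}-(1-\nu) \delta \Delta \sqrt{2b_{nK}}].
$$
Apply Lemma \ref{over} to the first line.
By (\ref{range}), $\sum_k g_k \leq I(2 \Delta^{-2}) r(\btheta)$ and $r(\btheta) \geq \Delta^4 K$,
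so we arrive at the finite-sample bound
\begin{equation} \label{finite}
\frac{\wtd R_N(\btheta)}{r(\btheta)} \leq \frac{b_{NK}}{(1-3 \delta)^2}
+ \frac{1}{\delta^2} \Big[ \frac{1}{4}+3 \nu I(2 \Delta^{-2})+\frac{B_N}{\Delta^9 K} \Big].
\end{equation}

The bracket is $o(\log N)$.
Indeed $\nu I(2 \Delta^{-2}) = \frac{\nu}{2} \log(1+4 \Delta^{-4})$ and $\Delta=N^{o(1)}$.
Under (\ref{bq}), $B_N \leq K^{1-q} \log N$ and $K^q \Delta^9 \rightarrow \infty$.
Under (\ref{bfixed}), $K$ and $\Delta$ are constant and the $n$th term of $B_N$ is $o(n^{-1})$.
In both cases $b_{NK}=[1-\zeta+\zeta q+o(1)] \log N$.
Divide (\ref{finite}) by $\log N$, and let $N \rightarrow \infty$ and then $\delta \rightarrow 0$. \qed

\smallskip
The lemmas involve a single arm, and we drop the subscripts $k$ and $\btheta$ except in $I_k$.
Their proofs use the same two facts.
First, if $Z$ is standard normal and $x>0$, then for either choice of sign,
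\begin{equation} \label{count}
\sum_{s \geq 1} P(\pm(\bar X_s-\mu) \geq x) = \sum_{s \geq 1} P \big( s \leq (\tfrac{\sigma Z^+}{x})^2 \big)
\leq E (\tfrac{\sigma Z^+}{x})^2 = \tfrac{\sigma^2}{2x^2}.
\end{equation}
Second, if $\nu=1$, then $s \wht \sigma_s^2/\sigma^2$ is independent of $\bar X_s$ and is $\chi^2$ with $s-1$ degrees of freedom, so
\begin{equation} \label{mgf}
E \exp(\tfrac{us \hat \sigma_s^2}{2 \sigma^2}) = (1-u)^{-\frac{s-1}{2}}, \quad u<1.
\end{equation}

{\sc Proof of Lemma} \ref{over}.
Since $\delta+(1+\delta)(1-3 \delta) \leq 1-\delta$,
the event $U_s(b)-\mu \geq (1-\delta) g$ forces one of
$$c_s \geq (1-3 \delta) \tfrac{g}{\sigma}, \qquad \bar X_s-\mu \geq \delta g, \qquad \wht \sigma_s > (1+\delta) \sigma.
$$
These account for the three terms of the lemma, in order.
By (\ref{U}) and (\ref{scale}), the first requires $1 \leq s-\nu \leq b/[(1-3 \delta)^2 I_k]$.
For the second use (\ref{count}) and $I_k \leq g^2/(2 \sigma^2)$.
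The third is impossible if $\nu=0$.
If $\nu=1$, Markov's inequality and (\ref{mgf}) with $u=1-(1+\delta)^{-2}$ bound its probability by
$$(1+\delta)^{s-1} e^{-s(\delta+\delta^2/2)} \leq e^{-s \delta^2/2},
$$
which sums over $s$ to at most $2/\delta^2$. \qed

\smallskip
{\sc Proof of Lemma} \ref{under}.
The density $p$ of $\mu-\bar X_s$ satisfies $p(y+w) = p(y) \exp[-s(w^2+2wy)/(2 \sigma^2)]$.
Integrating over $y \geq x$ gives, for $w \geq 0$,
$$P(\bar X_s+w \leq \mu-x) \leq \exp(-\tfrac{sw^2}{2 \sigma^2}-\tfrac{swx}{\sigma^2}) P(\bar X_s \leq \mu-x).
$$
Condition on $\wht \sigma_s$ and take $w=c_s \wht \sigma_s$, so that $\bar X_s+w=U_s(b)$.
If $\nu=0$, the exponential factor is $\exp(-b-x \sqrt{2bs}) \leq \exp(-b-x \sqrt{2b})$.
If $\nu=1$, then by (\ref{mgf}) and (\ref{U}) its expectation is at most
$$E \exp(-\tfrac{c_s^2 s \hat \sigma_s^2}{2 \sigma^2}) = (1+c_s^2)^{-\frac{s-1}{2}} = e^{-b}.
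$$
This proves (\ref{key}), with the extra factor $e^{-x \sqrt{2b}}$ when $\nu=0$.
Now sum over $s$ using (\ref{count}). \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item Agrawal, R. (1995).
Sample mean based index policies with $O(\log n)$ regret for the multi-armed bandit problem.
{\it Adv. Appl. Probab.} {\bf 27}, 1054--1078.

\item Burnetas, A. N. and Katehakis, M. N. (1996).
Optimal adaptive policies for sequential allocation problems.
{\it Adv. Appl. Math.} {\bf 17}, 122--142.

\item Chan, H. P. and Hu, S. (2019).
Optimal UCB adjustments for large arm sizes.
arXiv:1909.02229.

\item Cowan, W., Honda, J. and Katehakis, M. N. (2018).
Normal bandits of unknown means and variances.
{\it J. Mach. Learn. Res.} {\bf 18}. arXiv:1504.05823.

\item Degenne, R. and Serr\'{e}, G. (2026).
The optimal rates of sequential testing and bandit identification.
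arXiv:2612.05673.

\item Garivier, A., M\'{e}nard, P. and Stoltz, G. (2019).
Explore first, exploit next: the true shape of regret in bandit problems.
{\it Math. Oper. Res.} {\bf 44}, 377--399.

\item Katehakis, M. N. and Robbins, H. (1995).
Sequential choice from several populations.
{\it Proc. Natl. Acad. Sci. USA} {\bf 92}, 8584--8585.

\item Lai, T. L. (1987).
Adaptive treatment allocation and the multi-armed bandit problem.
{\it Ann. Statist.} {\bf 15}, 1091--1114.

\item Lai, T. L. and Robbins, H. (1985).
Asymptotically efficient adaptive allocation rules.
{\it Adv. Appl. Math.} {\bf 6}, 4--22.

\item Lattimore, T. and Szepesv\'{a}ri, C. (2020).
{\it Bandit Algorithms}. Cambridge University Press.

\item Ramdas, A. (2026).
Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.
arXiv:2612.15875.

\item Ren, H. and Zhang, C.-H. (2024).
On Lai's upper confidence bound in multi-armed bandits.
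arXiv:2410.02279.

\item Simon, M. K. and Alouini, M.-S. (2005).
{\it Digital Communication over Fading Channels}, 2nd ed. Wiley.

\item Wald, A. (1945).
Sequential tests of statistical hypotheses.
{\it Ann. Math. Statist.} {\bf 16}, 117--186.

\end{list}

\end{document}
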